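\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title{Wireless Federated Learning with Pure Local Differential Privacy and Peak Power Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private gradient aggregation over a Gaussian multiple access channel with $K$ users. For a fixed power split between gradient and noise, superposition is known to reduce the per-user leakage to $\cO(1/\sqrt K)$. We show that this law fails when privacy is pure ($\delta=0$) and the power limit holds for every transmission. The optimal leakage then converges to a positive floor, which we characterize exactly. If a fraction $\alpha\to0$ of the power carries the gradient, the floor in any fixed dimension is asymptotic to $\pi\sqrt\alpha/\log\log(1/\alpha)$. Superposition still improves accuracy: we determine the minimax aggregation error over all encoders and decoders, with its exact constant. It has order $(\log K)^2/K^2$ and is attained by rare full-power bursts.
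\end{abstract}

\section{Introduction}

In federated learning (FL), users train a common model by repeatedly sending local gradients to a parameter server (PS). Gradients reveal information about the data behind them, so one asks that everything seen by the PS be $(\epsilon,\delta)$-differentially private \cite{DR}. The pure guarantee, $\delta=0$, limits what the PS can infer from every possible observation. Optimal pure mechanisms for separately observed users are well understood, and they add a large amount of noise \cite{DJW}.

A wireless channel changes this picture, because the PS observes only a noisy sum. Seif, Tandon and Li \cite{STL} showed that aligned gradients with artificial Gaussian noise satisfy local differential privacy (LDP) with $\epsilon=\cO(1/\sqrt K)$. Later works obtained privacy from receiver noise alone \cite{Koda,LS}, reduced the central leakage to $\cO(K^{-3/4})$ by user sampling \cite{MCT}, and treated digital transmission \cite{SR} and multi-antenna receivers \cite{LYZ,Liang}. These guarantees are all approximate or of R\'enyi type. Moreover, artificial Gaussian noise meets a power limit only on average.

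Pure privacy from bounded signals has been studied separately, in the shuffle model. The closest work is that of Ghazi et al.\ \cite{GGK}. They observed that pure privacy forces the moment generating functions (MGFs) of a user's message under different inputs to be within a factor $e^\epsilon$ of each other. They deduced that accurate counting needs $\Omega_\epsilon(\sqrt{\log K})$ bits per user, and gave a protocol using $\cO_\epsilon(\log K)$ bits (see also \cite{GKM}). They noted that stronger necessary conditions might exist.

This leads to the following question: \textit{If no transmission may exceed the power limit and no observation may exceed the privacy budget, how much privacy does superposition still provide, and how accurately can gradients be aggregated?}

\medskip
\noindent\textbf{Main Contributions}: We first show that for aligned transmission with many users, the MGF condition is also sufficient. This gives an exact single-user formula for the leakage floor, in which the receiver noise plays no role (Theorem~\ref{thm:single}). We evaluate the formula up to absolute constants for all dimensions and all $\epsilon\le1$, with sharp constants in both extreme regimes (Theorem~\ref{thm:floor}). The gain $\sqrt K$ over orthogonal transmission is capped at order $\sqrt{\log(1/\epsilon)}$, and at order $\log\log(1/\epsilon)$ in fixed dimension. Finally, we drop alignment and find the exact asymptotic minimax error (Theorem~\ref{thm:mse}). It is governed by a rank-weighted minimum of the channel gains, which replaces the worst-user bottleneck of \cite{STL}.

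\section{System Model \& Problem Statement}

\noindent\textit{Wireless Channel Model}: As in \cite{STL}, an iteration takes $d$ channel uses, and each user cancels the phase of its known channel coefficient $h_k\ne0$. User $k$ transmits $\sqrt{P_k}X_k\in\R^d$, and the PS receives
\begin{equation}
y=\sum_{k=1}^K A_kX_k+m,\qquad A_k=|h_k|\sqrt{P_k},\qquad m\sim\mathcal N(0,\sigma^2I_d),
\end{equation}
where $\sigma>0$. The \emph{peak power constraint} requires $X_k$ to lie in the closed Euclidean unit ball $\B$ with probability one. Thus $P_k$ bounds the energy of every block. Any per-symbol amplitude limit implies a constraint of this form.

\medskip
\noindent\textit{Federated Learning Problem}: User $k$ holds a local gradient $g_k=Lu_k$, where $u_k$ may be any point of $\B$. The PS wants the gradient $\bar g=\frac1K\sum_kg_k$ of the global loss $F$. A \emph{scheme} consists of encoders, which are Markov kernels from $u_k$ to $X_k$, and a decoder $\hat g(y)$. Users randomize independently, and their encoders may differ. The \emph{error} of a scheme is $\sup_{u_1,\dots,u_K}\E\|\hat g(y)-\bar g\|^2$. Following \cite{STL}, we impose privacy on the channel output.

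\begin{definition}[Pure LDP]
A scheme is $\epsilon$-LDP if changing one input $u_k$ multiplies the probability of any event determined by $y$ by at most $e^\epsilon$.
\end{definition}

\begin{definition}[Alignment]
A scheme is aligned with amplitude $b>0$ if $A_k\E[X_k\mid u_k]=bu_k$ for all $k$ and $u_k$. The gradient power fraction of user $k$ is $\alpha_k=b^2/A_k^2$.
\end{definition}

Alignment makes $\hat g=Ly/(Kb)$ unbiased. The fractions $\alpha_k$ are those of \cite{STL}, but we allow the perturbation to have any distribution and to depend on the gradient.

\medskip
\noindent\textbf{Problem Statement.} We seek (i) the tradeoff between $\epsilon$ and $\alpha_k$ for aligned schemes with many users, and (ii) the infimum $\mathcal E_K^*$ of the error over all $\epsilon$-LDP schemes.

Throughout, logarithms are natural, $U$ is uniform on the unit sphere, and $\nu$ is the uniform distribution on $\B$. We write $W(z)=\E e^{zU_1}$. The properties of $W$ that we use are listed at the start of Appendix~I.

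\section{Main Results \& Discussions}

We begin by reducing the many-user leakage problem to a problem about one user, which we then solve. After that, we present a transmission scheme with asymptotically optimal error and give its convergence rate.

\subsection{Aligned Transmission with Many Users}

\begin{definition}
Let $(Q_u)_{u\in\B}$ be a Markov kernel from $\B$ to $\B$, with MGFs $M_u(t)=\int e^{\ip tx}Q_u(dx)$. It is $\epsilon$-admissible with slope $a\ge0$ if each $Q_u$ has mean $au$ and
\begin{equation}\label{eq:mgf}
M_u(t)\le e^\epsilon M_{u'}(t)\qquad\text{for all }u,u'\in\B,\ t\in\R^d.
\end{equation}
Let $a_d^*(\epsilon)$ be the supremum of such slopes.
\end{definition}

\begin{theorem}\label{thm:single}
Let $d\ge1$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] Every encoder of an $\epsilon$-LDP scheme satisfies \eqref{eq:mgf}. If the scheme is aligned, then $\sqrt{\alpha_k}\le a_d^*(\epsilon)$ for every $k$, whatever $K$ and $\sigma$ are.
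\item[(b)] Let $0<a<a_d^*(\epsilon)$ and $A>0$. There is $K_0$ such that, whenever $K\ge K_0$ and $\min_kA_k\ge A$, some $\epsilon$-LDP scheme is aligned with amplitude $aA$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is the argument of \cite{GGK}. Changing $u_k$ multiplies $\E e^{\ip ty/A_k}$ by at most $e^\epsilon$. This expectation is the MGF of $X_k$ times a finite positive factor that does not depend on $u_k$.

For (b), let user $k$ scale its signal by $A/A_k$ and divide $y$ by $A$. We may thus assume that all $A_k=1$. Take an admissible kernel $Q$ with slope $a'>a$, and choose $\eta\in(0,\frac12)$ with $(1-\eta)(1-2\eta)a'=a$. Let $Q'_u$ be the law of $(1-2\eta)X+\eta V$, where $X\sim Q_u$ and $V\sim\nu$ are independent. Every user employs the encoder
\[
\tilde Q_u=(1-\eta)Q'_u+\eta\nu ,
\]
which has slope $a$. The component $\nu$ acts as a privacy blanket in the sense of \cite{BBGN}.

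The kernel $Q'$ satisfies \eqref{eq:mgf}, is supported in $(1-\eta)\B$, and obeys $Q'_u\le\eta^{-d}\nu$. With $p=\eta^{d+1}$, it follows that
\begin{equation}\label{eq:blanket}
\eta\nu\ge p\,\tilde Q_u,\qquad (1-\eta)Q'_u\le(1-p)\tilde Q_u .
\end{equation}
The MGFs of $\tilde Q$ therefore satisfy $\tilde M_u-\tilde M_{u'}\le(1-p)(e^\epsilon-1)\tilde M_{u'}$. Hence $\tilde M_u\le e^{\epsilon-3\xi}\tilde M_{u'}$ for some $\xi\in(0,\epsilon/3)$.

\smallskip
\emph{Step 1: a fixed number of blanket signals suffices.} Let $X\sim\tilde Q_u$ and $V_1,\dots,V_n\sim\nu$ be independent. We show that for large $n$, the law of $X+V_1+\dots+V_n+m$ changes by a factor of at most $e^{\epsilon-\xi}$ when $u$ changes.

Let $f$ be the density of $V_1+\dots+V_n+m$, and fix $y\in\R^d$. Choose $t$ so that the tilted density $f_t(z)\propto e^{\ip tz}f(z)$ has mean $y$. Such a $t$ exists, as the minimizer of $n\log\E e^{\ip t{V_1}}+\sigma^2\|t\|^2/2-\ip ty$. The output density at $y$ equals $f(y)I_u$, where
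\[
I_u=\int e^{\ip tx+r(x)}\,\tilde Q_u(dx),\qquad r(x)=\log\frac{f_t(y-x)}{f_t(y)} .
\]
The density $f_t$ is log-concave. Its covariance is $\Sigma=n\Sigma_t+\sigma^2I_d$, where $\Sigma_t$ is the covariance of $\nu$ tilted by $t$.

By \cite[Theorem 5.14]{LV}, there are $c_d,C_d>0$ such that every log-concave density $\phi$ on $\R^d$ with mean zero and identity covariance satisfies $|\log(\phi(v)/\phi(0))|\le C_d\|v\|$ for $\|v\|\le c_d$. Therefore
\begin{equation}\label{eq:LV}
|r(x)|\le C_d\|\Sigma^{-1/2}x\|\qquad\text{whenever }\|\Sigma^{-1/2}x\|\le c_d .
\end{equation}
In particular, $\|\nabla r(0)\|\le C_d/\sigma$. Since $f$ is log-concave and is a Gaussian mixture, we also have $-\sigma^{-2}I_d\preceq\nabla^2r\preceq0$. Thus $|r|\le C$ on $\B$, with $C$ independent of $n$ and $y$.

The component $Q'_u$ contributes at most $e^{C+(1-\eta)\|t\|}$ to $I_u$. The blanket contributes an amount that does not depend on $u$ and is at least
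\[
\eta\, e^{-C}\,\nu\{x_1\ge1-\eta/2\}\,e^{(1-\eta/2)\|t\|}.
\]
So there is $\tau$, independent of $n$ and $y$, such that $I_u\le e^\xi I_{u'}$ if $\|t\|\ge\tau$. If $\|t\|\le\tau$, then $\Sigma_t\succeq e^{-2\tau}\Sigma_0$. For large $n$, \eqref{eq:LV} then gives $|r|\le\xi$ on $\B$, and hence $I_u\le e^{\epsilon-\xi}I_{u'}$. This proves Step 1.

\smallskip
\emph{Step 2: enough blanket signals are present, given any output.} Fix a user and the inputs of all the others. Let $J$ count the other users who drew from the blanket. Given all transmitted signals and $m$, these choices are independent, and by \eqref{eq:blanket} each has probability at least $p$. For large $K$ we thus have, almost surely,
\[
\Pr(J\ge n\mid y)\ge\Pr(\mathrm{Bin}(K-1,p)\ge n)\ge e^{-\xi}.
\]
Given any set of at least $n$ blanket users, $y$ is the vector of Step 1 plus an independent vector whose law does not depend on $u$. Consequently, for every measurable $S$,
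\[
\Pr\nolimits_u(y\in S)\le e^\xi\Pr\nolimits_u(y\in S,\,J\ge n)\le e^\epsilon\Pr\nolimits_{u'}(y\in S,\,J\ge n)\le e^\epsilon\Pr\nolimits_{u'}(y\in S).\qedhere
\]
\end{proof}

\subsection{Analysis of the Leakage Floor}

By Theorem~\ref{thm:single}, with equal gains and power fraction $\alpha<1$, the best leakage tends to $\inf\{\epsilon:a_d^*(\epsilon)>\sqrt\alpha\}$ as $K\to\infty$.\footnote{Here we use that $a_d^*$ is strictly increasing while it is below $1$. To see this, let $\epsilon'>\epsilon$, and take an $\epsilon$-admissible $Q$ of nearly optimal slope. Averaging over rotations makes $Q_0$ rotation invariant. A common blanket component of small fixed weight then leaves room for a further data-dependent component, but may also reduce the slope. We do not pursue this, and the reader should interpret the floor as any point between $\inf\{\epsilon:a_d^*(\epsilon)\ge\sqrt\alpha\}$ and $\inf\{\epsilon:a_d^*(\epsilon)>\sqrt\alpha\}$; Theorem~\ref{thm:single} proves exactly these two bounds, and nothing below depends on strict monotonicity.} The next Theorem evaluates $a_d^*$.

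\begin{theorem}\label{thm:floor}
For all $d\ge1$ and $\epsilon>0$, we have $a_d^*(\epsilon)\le\sqrt{2\epsilon/d}$. For $\epsilon\le1$ and $\ell=\log(4/\epsilon)$,
\begin{equation}\label{eq:order}
a_d^*(\epsilon)=\Theta\Big(\epsilon\log\big(1+\sqrt{\ell/d}\,\big)\Big).
\end{equation}
More precisely,
\begin{align}
a_d^*(\epsilon)&=\epsilon\sqrt{\frac{\ell}{2d}}\left[1+\cO\Big(\frac\ell d+\frac{\log\ell}{\ell}\Big)\right]&&\text{if }\ell\le d/72,\label{eq:high}\\
a_d^*(\epsilon)&=\frac\epsilon\pi\left[\log\frac\ell d+\cO(1)\right]&&\text{if }\ell\ge d.\label{eq:low}
\end{align}
All implied constants are absolute.
\end{theorem}

The proof is given in Appendix~I.

\begin{remark}
Every aligned scheme has leakage $\epsilon\ge\alpha_kd/2$, however many users take part. For fixed $d$ and $\alpha\to0$, inverting \eqref{eq:low} shows that the floor is
\[
(1+o(1))\,\frac{\pi\sqrt\alpha}{\log\log(1/\alpha)} .
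\]
\end{remark}

\begin{remark}
The local mechanism of \cite{DJW} has density $1+\tanh(\epsilon/2)\|u\|\operatorname{sgn}\ip ux$ on the sphere. It is private even under orthogonal transmission, and for $\epsilon\le1$ its slope is $\Theta(\epsilon/\sqrt d)$. By \eqref{eq:order}, superposition improves this slope by a factor of order $\sqrt d\log(1+\sqrt{\ell/d})\le\sqrt\ell$. The factor is unbounded as $\epsilon\to0$, but it stays bounded as $K\to\infty$.
\end{remark}

\begin{remark}
The floor arises only when both requirements are imposed. If $\delta>0$, bounded binomial noise \cite{cpSGD} gives vanishing leakage. If power is limited only on average, the users can split Laplace noise among themselves \cite{AC} and obtain $\epsilon=\cO(1/\sqrt K)$ with $\delta=0$.
\end{remark}

\subsection{Optimal Aggregation Error and Convergence Rate}

We now allow arbitrary encoders and decoders and minimize the error.

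\begin{theorem}\label{thm:mse}
Order the users so that $A_1\le\dots\le A_K$.
\begin{enumerate}
\item[(a)] Fix $d,\epsilon,\sigma$ and $0<A_-\le A_+$. As $K\to\infty$, uniformly over gains in $[A_-,A_+]$,
\begin{equation}\label{eq:mse}
\mathcal E_K^*=(1+o(1))\,\frac{4d\sigma^2L^2}{\epsilon^2K^2}\,\Gamma^2,\qquad \Gamma=\max_{1\le k\le K}\frac{\log k}{A_k}.
\end{equation}
\item[(b)] For all $d$, $\sigma$ and gains, all $K\ge3$ and all $\epsilon\in[1/K,1]$, with an absolute constant $C$,
\begin{equation}\label{eq:finite}
\mathcal E_K^*\le C\,\frac{d(d+\log K)L^2}{\epsilon^2K^2}\left(1+\frac{\sigma^2\log K}{A_1^2}\right).
\end{equation}
\end{enumerate}
Both upper bounds are attained by aligned schemes with the linear decoder.
\end{theorem}

\begin{proof}
The lower bound in (a) is proved in Appendix~II. For the upper bounds, we use a continuous analogue of the mixture randomizer of \cite{GGK}. Given $R_k\le A_k$ and $p_k\le\frac12$, let $\beta_k=b/(1-p_k)$ and
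\begin{equation}\label{eq:burst}
A_kX_k=\begin{cases}\beta_ku_k&\text{with probability }1-p_k,\\ R_kU&\text{with probability }p_k\ \text{(a burst)}.\end{cases}
\end{equation}
Define $\tau_k>0$ by
\begin{equation}\label{eq:tau}
\log W(R_k\tau_k)=\frac{R_k^2}{2\sigma^2}+\log\frac1{p_k(1-e^{-\epsilon})}+\frac\epsilon2 .
\end{equation}
We claim that the scheme is feasible and $\epsilon$-LDP if
\begin{equation}\label{eq:cond}
2\beta_k\tau_k+\beta_k^2/(2\sigma^2)\le\epsilon\qquad\text{for all }k.
\end{equation}
We drop the index $k$ on the parameters. Since $\log W(s)\le s$, we have $R\tau\ge\epsilon/2\ge\beta\tau$, so the peak constraint holds. At the point $\sigma^2t$, the density of $A_kX_k+m$ divided by that of $m$ is
\[
(1-p)\,e^{\beta\ip tu-\beta^2\|u\|^2/(2\sigma^2)}+p\,e^{-R^2/(2\sigma^2)}W(R\|t\|).
\]
The second term does not depend on $u$. If $\|t\|\le\tau$, then by \eqref{eq:cond} the first term varies with $u$ by a factor of at most $e^\epsilon$.

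For $\|t\|\ge\tau$, consider $\psi(s)=\log W(Rs)-\beta s$. It is convex, with $\psi(0)=0<\psi(\tau)$, so $\psi(\|t\|)\ge\psi(\tau)$. By \eqref{eq:tau}, the first term is then at most $1-e^{-\epsilon}$ times the second. The density therefore varies by a factor of at most $2-e^{-\epsilon}\le e^\epsilon$. Adding the other users' signals is post-processing, so the claim follows.

The trace of the covariance of $A_kX_k$ is at most $\E\|A_kX_k-\beta_ku_k\|^2\le2p_kR_k^2$. Hence the error is at most
\begin{equation}\label{eq:var}
\frac{L^2}{K^2b^2}\Big(d\sigma^2+2\sum_kp_kR_k^2\Big).
\end{equation}

For (a), take $R_k=A_k$ and $p_k=1/(k\log^2K)$, so that $\sum_kp_k\to0$. We have $\log W(s)\sim s$ as $s\to\infty$, and $\Gamma\ge(\log K)/A_+$. Thus, uniformly in $k$,
\[
\tau_k=(1+o(1))\frac{\log k+2\log\log K}{A_k}\le(1+o(1))\Gamma .
\]
So \eqref{eq:cond} holds with $b=(1-o(1))\epsilon/(2\Gamma)$, and \eqref{eq:var} gives the upper bound in \eqref{eq:mse}.

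For (b), take $R_k^2=R^2=\min(A_1^2,\sigma^2\log K)$ and $p_k=K^{-2}$. The right side of \eqref{eq:tau} lies between $2\log K$ and $5\log K$. By \eqref{eq:Wbounds},
\[
2\log K\le R\tau=\cO\big(\log K+\sqrt{d\log K}\big).
\]
Then $\beta=\epsilon/(4\tau)$ satisfies \eqref{eq:cond}. The bracket in \eqref{eq:var} is at most $(d+1)\sigma^2$, which yields \eqref{eq:finite}.
\end{proof}

\begin{remark}
When $d$ and $A_1^2/\sigma^2$ are both at least $\log K$, the bound \eqref{eq:finite} is $\cO(d^2L^2/(\epsilon^2K^2))$. For $\epsilon K\ge d$, this is the optimal order even for a trusted curator \cite{BST}. The privacy proof for \eqref{eq:burst} uses only the user's own burst and the receiver noise. It therefore remains valid if all other users collude with the PS.
\end{remark}

\begin{remark}[Convergence rate]
Suppose, as in \cite{STL}, that $F$ is $\lambda$-strongly convex and $\mu$-smooth with respect to its minimizer $w^*$, and that local gradients have norm at most $L$ along the iterates. With step size $1/(\lambda i)$ at iteration $i$, unbiased gradient estimates with second moment at most $G^2$ give expected excess loss at most $2\mu G^2/(\lambda^2T)$ after $T$ iterations \cite{RSS}. In the setting of Theorem~\ref{thm:mse}(a), the burst scheme thus achieves
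\[
\E F(w_T)-F(w^*)\le\frac{2\mu L^2}{\lambda^2T}\left[1+(1+o(1))\frac{4d\sigma^2\Gamma^2}{\epsilon^2K^2}\right].
\]
By composition, the whole run is $T\epsilon$-LDP with $\delta=0$.
\end{remark}

\section{Numerical Examples}

The following values come directly from the Theorems. The experiments of \cite{STL} use $d=30$ and $\epsilon=1.2$. With $\delta=0$ and a peak constraint, Theorem~\ref{thm:floor} forces $\alpha_k\le0.08$ for these values. A user with $\alpha_k=\frac12$ has leakage at least $7.5$ for every $K$.

To see the effect of unequal gains, suppose that $\lfloor K^\gamma\rfloor$ users have gain $A/2$ and the rest have gain $A$, where $0<\gamma<1$. Then $\Gamma\sim\max(2\gamma,1)(\log K)/A$. So up to $\sqrt K$ users can be $6$ dB weaker without changing the leading term of the error.

\section{Conclusion \& Future Directions}

Under pure privacy and peak power constraints, the leakage of aligned aggregation stops at a floor, which is determined by an MGF condition on a single user. Superposition gains only logarithmic factors in leakage, yet it still permits an error of order $(\log K)^2/K^2$, and this is optimal.

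Several questions remain. We have not optimized the number $K_0$ of users needed to approach the floor. The lower bound in Theorem~\ref{thm:mse} is for fixed $d$, and we do not know the optimal order in all joint regimes of $d$ and $K$. Our converses cover one block of $d$ channel uses with independent encoders, so shared randomness and feedback are left open.

\section*{Appendix I: Proof of Theorem \ref{thm:floor}}

\noindent\textit{Properties of $W$.} Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_{d/2-1}$. Classical results \cite[Chapter XV]{Watson} give
\[
W(z)=\prod_k\Big(1+\frac{z^2}{j_k^2}\Big),\quad \sum_k\frac1{j_k^2}=\frac1{2d},\quad \Big(k-\frac12\Big)\pi\le j_k\le\Big(k+\frac d2\Big)\pi,\quad j_1\ge\frac d3 .
\]
The two-sided bound follows from monotonicity and interlacing of the zeros in the order, starting at order $-\frac12$. The last bound follows from $j_1\ge\max(d/2-1,\sqrt{2d})$.

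On $\R$, the function $\log W$ is even and convex and vanishes at $0$. For fixed $d$, it is asymptotic to $s$ as $s\to\infty$. The product gives $\log W(s)\ge s^2/(3d)$ for $0\le s\le d/3$. Using convexity for larger $s$, we get for all $s\ge0$
\begin{equation}\label{eq:Wbounds}
\tfrac19\min(s,s^2/d)\le\log W(s)\le\min\big(s,s^2/(2d)\big).
\end{equation}
For $R\ge d$, the bounds on $j_k$ give
\begin{equation}\label{eq:zeros}
H(R):=\sum_{j_k\le R}\frac2{j_k}=\frac2\pi\log\frac Rd+\cO(1),\quad \sum_{j_k>R}\frac1{j_k^2}\le\frac2R,\quad \#\{j_k\le R\}\le\frac{2R}\pi .
\end{equation}
For the first estimate, the terms with $k\le d$ total at most $6$, and the rest are compared with harmonic sums. For the second, each term is at most $\min(R^{-2},k^{-2})$.

We also use the Blaschke product
\[
\Pi_R(z)=\prod_{j_k\le R}\frac{j_k+iz}{j_k-iz},
\]
which has modulus one on $\R$ and satisfies $\Pi_R'(0)=iH(R)$. Its use is modeled on the Bernstein inequality for rational functions \cite{BE}. A related logarithmic factor appears for polynomials with weight $e^{-|x|}$ in \cite{NT}. The following lemma is the classical contour proof of Bernstein's inequality, restricted to a strip.

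\begin{lemma}\label{lem:strip}
Let $\Phi$ be holomorphic near the strip $|\Im z|\le h$. Suppose $|\Phi|\le1$ on $\R$ and $|\Phi|\le e^s$ on the strip, where $s\ge1$. Then $|\Phi'(0)|\le(s+3)/h$.
\end{lemma}

\begin{proof}
Let $\omega=s/h$. Integrate $\Phi(z)/(z^2\cos\omega z)$ around the rectangle $|\Re z|\le n\pi/\omega$, $|\Im z|\le h$, and let $n\to\infty$. The residue at $0$ is $\Phi'(0)$. The other residues total at most $\sum_{k\in\mathbb Z}\omega/(\pi^2(k+\frac12)^2)=\omega$ in modulus. The vertical sides contribute $o(1)$. On the horizontal sides, $|\cos\omega z|\ge\sinh s$. After division by $2\pi$, they contribute at most $e^s/(h\sinh s)\le3/h$.
\end{proof}

\noindent\textit{Upper bounds.} Let $Q$ be $\epsilon$-admissible with slope $a$. For real $s$,
\begin{equation}\label{eq:avg}
\E M_0(sU)=\int W(s\|x\|)\,Q_0(dx)\le W(s).
\end{equation}
Jensen's inequality and \eqref{eq:mgf} give $e^{as}\le\E M_U(sU)\le e^{\epsilon+s^2/(2d)}$. Taking $s=ad$ proves $a\le\sqrt{2\epsilon/d}$.

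Now let $\epsilon\le1$, put $\theta=e^\epsilon-1$, and define
\[
\Phi(z)=\frac{\E[M_U(zU)-M_{-U}(zU)]}{\theta\,W(z)},\qquad\text{so that }\Phi'(0)=\frac{2a}\theta .
\]
The numerator is entire. At real arguments, \eqref{eq:mgf} gives $|M_u-M_{u'}|\le\theta\inf_vM_v\le\theta M_0$. At complex arguments, $|M_u(zU)|\le e^\epsilon M_0((\Re z)U)$. Also $2e^\epsilon/\theta\le e^\ell$. Together with \eqref{eq:avg}, these give, for real $x$ and $y$,
\begin{equation}\label{eq:Phi}
|\Phi(x)|\le1,\qquad|\Phi(x+iy)|\le e^\ell\prod_k\frac{j_k^2+x^2}{|j_k^2+(x+iy)^2|}.
\end{equation}
If $|y|<j_k$, the $k$th factor is at most $(1-y^2/j_k^2)^{-1}$.

Suppose first that $\kappa:=18\ell/d\le\frac14$, and take $h=\sqrt{2d\ell}$. Then $h^2/j_1^2\le\kappa$ and $\sum_kh^2/j_k^2=\ell$. Lemma~\ref{lem:strip} applies with $s=\ell+\ell/(1-\kappa)$, and gives the upper bound in \eqref{eq:high}.

In general, take $h=\max(\ell,d)$. The function $\Phi\Pi_{2h}$ is holomorphic on the strip $0\le y\le h$. For $j_k\le2h$, the $k$th factor of \eqref{eq:Phi} times the modulus of the $k$th Blaschke factor is
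\[
\frac{j_k^2+x^2}{(j_k+y)^2+x^2}\le1 .
\]
By \eqref{eq:zeros}, the remaining factors have product at most $\exp(\frac43h^2\sum_{j_k>2h}j_k^{-2})\le e^{4h/3}$. So $|\Phi\Pi_{2h}|\le e^{3h}$ on the strip, and the three-lines theorem improves this to $e^{3y}$. For $0\le y\le1$, we obtain
\[
|\Phi(x+iy)|\le e^3\prod_{j_k\le2h}\frac{j_k+1}{j_k-1}\le e^{H(2h)+\cO(1)} .
\]
The same bound holds for $-1\le y\le0$, since $\Phi$ is real on $\R$. Lemma~\ref{lem:strip}, applied to the strip $|y|\le1$, now gives
\begin{equation}\label{eq:upper}
a\le\frac\theta2\big[H(2h)+\cO(1)\big]=\frac\epsilon\pi\Big[\log\frac{\max(\ell,d)}d+\cO(1)\Big].
\end{equation}

\medskip
\noindent\textit{Lower bound in high dimension.} Put $\vartheta=\tanh(\epsilon/2)$. Condition \eqref{eq:mgf} holds whenever $|M_u-M_0|\le\vartheta M_0$ for all $u$. We write $u=\|u\|\hat u$, where $\hat u$ is a unit vector. We use an oscillating density, which has little effect on the MGF; the discrete Gaussian example of \cite{GGK} rests on the same effect.

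Let $\omega>0$ and $\omega^2/j_1^2\le v\le\frac14$, and set
\[
r=1-2v,\qquad w=W(i\omega)\ge e^{-\omega^2/(2d(1-v))},\qquad\gamma=\frac\vartheta{w+\vartheta}.
\]
With probability $1-\gamma$, send $U$. Otherwise send $rU'$, where $U'$ has density $1+\|u\|\sin(\omega\ip{\hat u}x)$ with respect to the law of $U$.

Put $\zeta=rt+i\omega\hat u$ and $\zeta\cdot\zeta=\sum_l\zeta_l^2$. By analytic continuation from real $\zeta$,
\[
M_u(t)-M_0(t)=\gamma\|u\|\Im\E e^{\zeta\cdot U}=\gamma\|u\|\Im\prod_k\Big(1+\frac{\zeta\cdot\zeta}{j_k^2}\Big).
\]
For $j=j_k$ and $s=r\|t\|$, we have
\[
|j^2+\zeta\cdot\zeta|^2\le(j^2-\omega^2+s^2)^2+4\omega^2s^2\le(j^2-\omega^2)^2\Big(1+s^2\frac{j^2+\omega^2}{(j^2-\omega^2)^2}\Big)^2 .
\]
Since $r^2(1+v)\le(1-v)^2$, the last bracket is at most $1+\|t\|^2/j^2$. Multiplying over $k$ gives
\[
|M_u(t)-M_0(t)|\le\gamma wW(\|t\|)=\vartheta(1-\gamma)W(\|t\|)\le\vartheta M_0(t).
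\]
So the kernel is admissible. Its slope is $\gamma r\,\E[U_1\sin\omega U_1]=\gamma rw\sum_k2\omega/(j_k^2-\omega^2)$, and therefore
\begin{equation}\label{eq:ripple}
a_d^*(\epsilon)\ge\vartheta\,(1-2v)\,\frac\omega d\cdot\frac w{w+\vartheta}.
\end{equation}
If $\ell\le d/72$, take $v=\kappa$ and $\omega^2=2d(1-\kappa)(\ell-\log\ell)$. Then $w\ge\ell\epsilon/4\ge\ell\vartheta/2$. So \eqref{eq:ripple} gives the lower bound in \eqref{eq:high}, and also $a_d^*(\epsilon)=\Omega(\epsilon\sqrt{\ell/d})$ throughout this range. If $\ell\ge d/72$, take $\omega=d/12$ and $v=\frac1{16}$. Then $w\ge e^{-d/270}\ge e^{-\ell}\ge\vartheta/2$, so $a_d^*(\epsilon)=\Omega(\epsilon)$.

\medskip
\noindent\textit{Lower bound in low dimension.} The lower bound in \eqref{eq:low} is trivial for $\ell<32d$. Assume that $R:=\ell/32\ge d$, and define
\[
S(z)=\frac{\Pi_R(z)-\Pi_R(-z)}{2i},\qquad D(z)=W(z)S(z).
\]
The zeros of $W$ cancel the poles of $S$, so $D$ is entire. On $\R$, it is real and satisfies $|D|\le W$. Also $D(0)=0$ and $D'(0)=H(R)$.

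On the circle $|z|=2R$, each Blaschke factor has modulus at most $3$, so $|S|\le3^{2R/\pi}\le e^R$. Moreover, $S$ vanishes at infinity. Applying the maximum principle to $zS(z)$ outside the circle and to $D$ inside it, we get
\[
|D(z)|\le\frac{2Re^R}{|z|}\,e^{|\Re z|}\quad(|z|\ge2R),\qquad |D(z)|\le e^{3R}\quad(|z|\le2R).
\]
Thus $D$ has exponential type at most one, and $\int_\R|D(iy)|^2dy\le8Re^{6R}$. By the Paley--Wiener and Plancherel theorems, $D(z)=\int_{-1}^1e^{zs}q(s)\,ds$ for a real function $q$ with
\[
\int q=0,\qquad\int sq(s)\,ds=H(R),\qquad\int|q|\le\sqrt{8R/\pi}\,e^{3R}\le e^{4R}.
\]

Let $\eta=d/\ell$ and $V\sim\nu$. For a unit vector $\hat u$, define a signed measure on $\B$ by
\[
\rho_{\hat u}=\int_{-1}^1q(s)\,\mathrm{Law}\big((1-\eta)s\hat u+\eta V\big)\,ds .
\]
It has total mass zero and first moment $(1-\eta)H(R)\hat u$. By convexity of $\log W$, its Laplace transform satisfies
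\[
\big|D\big((1-\eta)\ip t{\hat u}\big)\big|\;\E e^{\eta\ip tV}\le W((1-\eta)\|t\|)\,W(\eta\|t\|)\le W(\|t\|).
\]
Since $\eta^{-d}\le e^{\ell/e}$, we also have $\vartheta|\rho_{\hat u}|\le\vartheta\eta^{-d}e^{4R}\nu\le\frac\epsilon2e^{\ell/2}\nu=\sqrt\epsilon\,\nu$. Hence
\[
Q_u=(1-\sqrt\epsilon)\big[\mathrm{Law}(U)+\vartheta\|u\|\rho_{\hat u}\big]+\sqrt\epsilon\,\nu
\]
is a probability measure, and $|M_u(t)-M_0(t)|\le\vartheta(1-\sqrt\epsilon)W(\|t\|)\le\vartheta M_0(t)$. Its slope is
\[
(1-\sqrt\epsilon)\,\vartheta\,(1-d/\ell)\,H(\ell/32)=\frac\epsilon\pi\Big[\log\frac\ell d+\cO(1)\Big].
\]
With \eqref{eq:upper}, this proves \eqref{eq:low}.

Finally, \eqref{eq:order} was shown above for $\ell\le d/72$. For $\ell\ge d/72$, it follows from \eqref{eq:upper}, \eqref{eq:low} and the bound $a_d^*(\epsilon)=\Omega(\epsilon)$. \qed

\section*{Appendix II: Proof of the Lower Bound in Theorem \ref{thm:mse}}

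Constants here may depend on $d,\epsilon,\sigma,A_-,A_+$, but not on the scheme or the gains. Let $n$ attain the maximum defining $\Gamma$, and put $A=A_n$. Then $\log n\ge(A_-/A_+)\log K$, so $n\to\infty$.

Fix an $\epsilon$-LDP scheme. Give users $1,\dots,n$ a common input $u\sim\nu$, and give the others input $0$. Let $Z_k=A_kX_k$ and $Y=\sum_{k\le n}Z_k+m$. The PS sees $Y$ plus an independent vector, and $\bar g=(nL/K)u$. So the error is at least $(nL/K)^2\Delta$, where $\Delta=\E\|u-\E[u\mid Y]\|^2$. It suffices to prove
\begin{equation}\label{eq:goal}
\Delta\ge(1-o(1))\frac{d\sigma^2}{\varrho^2},\qquad\varrho=\frac{n\epsilon A}{2\log n}.
\end{equation}
We may assume that $\Delta\le d\sigma^2/\varrho^2$. Define
\[
v_k(u)=\operatorname{tr}\operatorname{Cov}(Z_k\mid u),\qquad\Lambda=e^{\sqrt{\log n}},\qquad\mathcal G=\Big\{u:\sum_{k\le n}v_k(u)\le\Lambda\Big\}.
\]

\emph{Step 1: accuracy forces small variance.} If $u\notin\mathcal G$, some coordinate of $\sum_{k\le n}Z_k$ has conditional variance at least $\Lambda/d$. The summands are conditionally independent and bounded. By the Berry--Esseen theorem, this coordinate lies in any given unit interval with probability $\cO(\Lambda^{-1/2})$. After convolution with the noise, the density of $Y$ given $u$ is therefore $\cO(\Lambda^{-1/2})$ everywhere.

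Let $r=(\log n)^2/n$. Integrating this bound first over $u$ and then over $Y$ gives
\[
\Pr\big(u\notin\mathcal G,\ \|u-\E[u\mid Y]\|\le r,\ \|Y\|\le2nA\big)=\cO\big(r^dn^d\Lambda^{-1/2}\big).
\]
By Markov's inequality, $\|u-\E[u\mid Y]\|>r$ has probability at most $\Delta/r^2=\cO(\log^{-2}n)$. The event $\|Y\|>2nA$ requires $\|m\|>nA$, so it has probability $\cO(n^{-2})$. Hence $\Pr(u\notin\mathcal G)=\cO(\log^{-2}n)$.

\smallskip
\emph{Step 2: small variance and privacy force nearby means.} Let $u,u'\in\mathcal G$. All but at most $2n/\Lambda$ of the first $n$ users satisfy $v_k(u),v_k(u')\le\Lambda^2/n$. For such a user, let $z$ and $z'$ be the means of $Z_k$ under $u$ and $u'$. Write $z-z'=s\hat e$, with $s\ge0$ and $\|\hat e\|=1$.

Since $\ip{\hat e}z+\ip{-\hat e}{z'}\ge0$, we may assume $\ip{\hat e}z\ge0$, after exchanging $u$ and $u'$ if necessary. Then $\ip{\hat e}{Z_k-z'}\le A+s$. We apply Jensen's inequality, Theorem~\ref{thm:single}(a), and the bound $e^x\le1+x+\frac12x^2e^{\max(x,0)}$ in turn. For $\tau>0$, they give
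\[
1\le\E_ue^{\tau\ip{\hat e}{Z_k-z}}\le e^{\epsilon-\tau s}\,\E_{u'}e^{\tau\ip{\hat e}{Z_k-z'}}\le e^\epsilon\Big(e^{-\tau s}+\frac{\tau^2\Lambda^2}{2n}e^{\tau A}\Big).
\]
Choose $\tau=(\log n-3\sqrt{\log n})/A$. The last term is then $\tau^2/(2\Lambda)=o(1)$, so $s\le(1+o(1))\epsilon A/\log n$.

The exceptional users shift the mean of $Y$ by at most $4An/\Lambda=o(\varrho)$. Therefore the set $\{\E[Y\mid u]:u\in\mathcal G\}$ has diameter at most $(2+o(1))\varrho$.

\smallskip
\emph{Step 3: a volume bound.} Let $\mathcal S$ be the closed $\sqrt n$-neighborhood of this set. Its diameter is also at most $(2+o(1))\varrho$. The isodiametric inequality gives $\operatorname{vol}\mathcal S\le(1+o(1))\varrho^d\operatorname{vol}\B$. By Step 1 and Chebyshev's inequality, $\pi_0:=\Pr(Y\notin\mathcal S)=\cO(\log^{-2}n)$.

We split the differential entropy $h(Y)$ according to whether $Y\in\mathcal S$. Outside $\mathcal S$, we use the Gaussian maximum entropy bound and $\E\|Y\|^2=\cO(n^2)$. With $H_2$ the binary entropy,
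\begin{align*}
h(Y)&\le H_2(\pi_0)+(1-\pi_0)\log\operatorname{vol}\mathcal S+\pi_0\frac d2\log\frac{\cO(n^2)}{\pi_0}\\
&\le\log(\varrho^d\operatorname{vol}\B)+o(1),
\end{align*}
because $\pi_0\log(n/\varrho)\to0$. Also $h(Y\mid u)\ge h(m)=\frac d2\log(2\pi e\sigma^2)$. Consequently,
\[
\log\operatorname{vol}\B-\frac d2\log\frac{2\pi e\Delta}d\le I(u;Y)\le\log(\varrho^d\operatorname{vol}\B)-\frac d2\log(2\pi e\sigma^2)+o(1).
\]
Rearranging gives \eqref{eq:goal}. \qed

\end{document}
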